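# Exact Q-Learning on Linked History Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timmer and Riedmiller showed that Q-learning on identifying history lists converges in deterministic POMDPs, but the limit need not be optimal and no sample bound is given. We present a variant that learns the optimal Q-values exactly, in finitely many episodes, on a history space with at most one list per state. It suffices that each state is identified either by a short past or by short futures, and the learner need not know which. The number of episodes is optimal up to a logarithmic factor. For stochastic POMDPs, an analogous condition yields near optimal policies from quasi-polynomially many episodes.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) cannot see the state it controls. A simple substitute for the state is a history list, that is, a sequence of recent actions and observations. Timmer and Riedmiller [1] restrict Q-learning to lists which appear to identify the state. Their main theorem [1, Theorem 2] says that the Q-function then converges in every deterministic POMDP. The theorem does not determine the limit or the amount of data needed. The complete history spaces for which it is designed can be exponentially large, and they presuppose that every state has an identifying list of length at most some number $l_{su}$.

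Learning optimal values raises two problems:

1. Finding out from episodes which lists are identifying, and which of them identify the same state
2. Keeping the state identified forever with a finite history space

We solve the first problem by choosing experiments actively, and the second by linking lists to each other. Suppose there are $n$ states and $A$ actions, and each state starts an episode with probability at least $\mu$. Suppose each state either has an identifying list of length at most $a$, or can be told from all others by action sequences of length $b$. Then we learn the optimal Q-values from

$$\tilde O\big(A\,(A^a+n)(A^b+n)/\mu\big)$$

episodes, where the tilde hides one logarithmic factor. Every deterministic POMDP satisfies this condition for some $a$ and $b$, and both can be constant while $l_{su}$ is of order $n$. In the setting of [1], $\tilde O(nA^{l_{su}+1}/\mu)$ episodes suffice. We then prove that both bounds are tight. Finally we turn to stochastic POMDPs, which [1] leaves open.

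## 2 Basic Facts About History Lists and Tests

Until Section 5, the POMDP is deterministic. It has a state space $S$ of size $n$, an action space $U$ of size $A\ge2$, transitions $f$, observations $\Omega$ and rewards $r$ with $|r|\le r_{max}$. The *signal* of a step is $y(s,u)=(\Omega(s,u),r(s,u))$. A *word* is a finite sequence of actions, and $\lambda$ is the empty sequence. Playing a word $w$ from $s$ gives the signal sequence $y(s,w)$ and ends in $f(s,w)$.

States are *equivalent*, $s\equiv s'$, if $y(s,w)=y(s',w)$ for all $w$. Equivalent states have equivalent successors. They also have the same optimal values $Q^*$ and $V^*$, which we define for the fully observable problem with discount $\gamma\in(0,1)$.

The learner never sees the state and may end an episode at any time. Given everything that happened before, including the word about to be played, each state starts the next episode with probability at least $\mu$. The start distribution may change between episodes. The learner knows $\mu$, but not $n$. Note that $n\le1/\mu$.

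An example shows why the algorithm of [1] has to be changed. Let the state be a bit that never changes. One action displays the bit and pays nothing. Two other actions guess the bit, display nothing, and pay 1 for a correct guess. The lists of [1] contain no rewards, so a list is identifying only if it contains the first action. If all lists have length at most $k$, every chain of transitions between identifying lists wastes one of any $k$ consecutive steps. The fixed point therefore misses $V^*=1/(1-\gamma)$ by at least $\gamma^k/(1-\gamma^k)$, even with perfect detection and unlimited data.

**Definition 1.** *Identifying History Lists*
A history list $h$ is a sequence of action-signal pairs, and $w_h$ is its word. A state $s$ *generates* $h$ if $y(s,w_h)$ is the signal sequence of $h$. Let $\Sigma(h)=\{f(s,w_h): s\text{ generates }h\}$. The list is *possible* if $\Sigma(h)\ne\emptyset$. A possible list *identifies* $s$ if all states in $\Sigma(h)$ are equivalent to $s$.

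A list that is identifying in the sense of [1] remains so once its rewards are filled in.

**Definition 2.** *Tests and Pure Lists*
Let $E$ be a set of words, called *tests*. We write $s\sim_E s'$ if $y(s,e)=y(s',e)$ for all $e\in E$. Let $\mathrm{Out}(h,e)=\{y(s,e):s\in\Sigma(h)\}$. A possible list $h$ is *pure* if $|\mathrm{Out}(h,e)|=1$ for all $e\in E$. Its *row* is then $(\mathrm{Out}(h,e))_{e\in E}$.

Thus $h$ is pure if $\Sigma(h)$ lies in a single class of $\sim_E$, and the row names this class. Every identifying list is pure.

**Definition 3.** *Covers*
Let $X$ and $E_0$ be finite sets of words. A state $s$ is *covered by the past* if some list with word in $X$ identifies it. It is *covered by the future* if $s\sim_{E_0}s'$ implies $s\equiv s'$. The pair $(X,E_0)$ is a *cover* if each state is covered in at least one of these ways. The POMDP is *$(a,b)$-covered* if $(U^{\le a},U^b)$ is a cover.

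If $l_{su}\le a$, then $X=U^{\le a}$ covers every state by the past. So do the words of any history space that contains an identifying list for each state, whatever else it contains. This includes the $k$-complete spaces of [1] with $k\ge l_{su}$. Inequivalent states differ on some word of length $n-1$ [2], so every deterministic POMDP is $(0,n-1)$-covered.

A *query* for a word $w$ asks for the set $L(w)$ of all possible lists with word $w$. The set $\mathrm{Out}(h,e)$ can be read off from $L(w_he)$.

**Lemma 1.** *Answering Queries*
Answer the $j$-th query by playing its word in $\lceil\mu^{-1}\ln(2j^2/(\mu\delta))\rceil$ episodes and collecting the observed lists. With probability at least $1-\delta$, all answers are correct.

*Proof.* An answer is correct if every state starts one of its episodes. A given state is missed with probability at most $\mu\delta/(2j^2)$. Summing over at most $1/\mu$ states and over all $j$ gives at most $\delta\pi^2/12<\delta$. ∎

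## 3 Solving POMDPs with Linked History Lists

The learned policy has two parts.

1. An *exploration tree* selects actions until the history of the episode is one of its leaves.
2. The agent then holds a list $h$ from a small history space $\hat H$, starting with the list that has the row of the leaf. It takes a greedy action $u$ and replaces $h$ by a stored list $\mathrm{link}(h,u)$.

Figure 1 shows how both parts are learned. The algorithm maintains candidate lists $K$, the leaves $B\subseteq K$ and the tests $E$.

> **Exact Q-Learning on Linked History Lists**
>
> **Initialization.** $E:=E_0\cup\{\lambda\}$, $B:=\{\lambda\}$, $K:=\{\lambda\}\cup\bigcup_{x\in X}L(x)$.
>
> **Main Loop.** Query all words $w_he$ and $w_hue$ with $h\in K$, $u\in U$, $e\in E$ that were not queried before. Apply the first applicable rule, and leave the loop if there is none.
>
> 1. *Split.* Pure lists $h,h'\in K$, possibly equal, have the same row, and $|\mathrm{Out}(h,ue)\cup\mathrm{Out}(h',ue)|>1$ for some $u\in U$, $e\in E$. Add $ue$ to $E$.
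> 2. *Extend.* For some pure $h\in K$ and $u\in U$, no pure list in $K$ has the row of $hu$. Add $hu$ to $K$.
> 3. *Grow.* A leaf $h\in B$ has $|\mathrm{Out}(h,e)|>1$ for some $e\in E$. Replace $h$ in $B$ by its possible extensions with word $w_he$, and add these to $K$.
>
> **Links.** Let $\hat H$ contain one pure list of $K$ for each row that occurs. Let $\mathrm{link}(h,u)$ be the member of $\hat H$ with the row of $hu$, and let $\hat r(h,u)$ be the last reward in $hu$.
>
> **Q-Learning Update Loop.** Starting from $\hat Q_0=0$, set for all $h\in\hat H$, $u\in U$
> $$\hat Q_{j+1}(h,u)=\hat r(h,u)+\gamma\max_{u'}\hat Q_j(\mathrm{link}(h,u),u').$$

**Fig. 1.** Q-learning on a linked history space

When Split does not apply, a pure $h\in K$ has exactly one possible extension by the action $u$. This extension, denoted $hu$, is pure, and its row is known from the queries $w_hue$. Hence Extend and the links are well defined.

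**Lemma 2.** *Number of Queries*
If all answers are correct, the main loop ends after at most
$$N=(A+1)(|X|+3n)(|E_0|+n)$$
queries. If the words in $E_0$ have length at most $b$, every leaf has length at most $n(b+n)$.

*Proof.* Split separates two states of the same $\sim_E$-class, so it is applied at most $n-1$ times. Hence $|E|\le|E_0|+n$, and tests have length less than $b+n$.

The classes that occur during the run are pairwise nested or disjoint, so there are at most $2n-1$ of them. A list added by Extend for a class stays pure, with the row of that class, until the class is split. Extend is therefore applied at most $2n-1$ times.

Every state generates exactly one leaf, and every leaf is possible, so $|B|\le n$. Grow increases $|B|$ and is thus applied at most $n-1$ times. Each application introduces one word, obtained by appending one test. This bounds the length of the leaves.

Altogether the lists in $K$ have at most $|X|+3n$ different words. Each causes at most $(A+1)|E|$ queries. ∎

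A pure list has passed only a few tests. Under a cover, these tests are conclusive.

**Theorem 1.** *Detection of Identifying History Lists*
Let $(X,E_0)$ be a cover and let all answers be correct. When neither Split nor Extend applies, a list in $K$ is identifying if and only if it is pure. Two pure lists in $K$ identify the same states if and only if their rows agree. If $h\in\hat H$ identifies $s$, then $\hat r(h,u)=r(s,u)$ and $\mathrm{link}(h,u)$ identifies $f(s,u)$.

*Proof.* Let $S_K$ be the set of states equivalent to a member of $\Sigma(h)$ for some pure $h\in K$. Since Split does not apply and $\lambda\in E$, all $s,s'\in S_K$ with $s\sim_Es'$ satisfy

$$y(s,u)=y(s',u)\quad\text{and}\quad f(s,u)\sim_E f(s',u)\qquad\text{for all }u\in U.\tag{1}$$

We claim that $S_K$ is closed under transitions. Let $s$ be equivalent to a member of $\Sigma(h)$ with $h\in K$ pure, and let $t=f(s,u)$.

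- If $t$ is covered by the past, a list identifying $t$ was put into $K$ at initialization. This list is pure, so $t\in S_K$.
- Let $t$ be covered by the future. It is equivalent to a member of $\Sigma(hu)$. Since Extend does not apply, some pure $h'\in K$ has the row of $hu$. Every $t'\in\Sigma(h')$ then satisfies $t\sim_Et'$. As $E_0\subseteq E$, it follows that $t\equiv t'$, so $t\in S_K$.

By the claim, (1) can be applied repeatedly along any word. Hence $\sim_E$ and $\equiv$ coincide on $S_K$, which proves the first two statements.

For the last statement, $s$ gives the same signal under $u$ as the members of $\Sigma(h)$. Moreover, $f(s,u)$ lies in $S_K$ and in the $\sim_E$-class of $\Sigma(\mathrm{link}(h,u))$. It is therefore equivalent to all members of that set. ∎

**Theorem 2.** *Exact Q-Learning on History Lists*
Let $X$ and $E_0$ be finite sets of words of length at most $a$ and $b$, respectively. With probability at least $1-\delta$, the algorithm samples at most

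$$N\Big\lceil\frac1\mu\ln\frac{2N^2}{\mu\delta}\Big\rceil\text{ episodes},\qquad N=(A+1)(|X|+3n)(|E_0|+n),$$

the history space satisfies $|\hat H|\le n$, and $\hat Q_j$ converges to a unique fixed point $\hat Q$. If $(X,E_0)$ is a cover, the following hold on the same event.

1. Every $h\in\hat H$ identifies a state $s$, and $|\hat Q_j(h,u)-Q^*(s,u)|\le\gamma^jr_{max}/(1-\gamma)$ for all $u$ and $j$. In particular $\hat Q(h,u)=Q^*(s,u)$.
2. From every start state, the exploration tree identifies the current state $s$ within $n(b+n)$ steps. From then on, the greedy policy of $\hat Q$ earns exactly $V^*(s)$.
3. $\hat H$ has an identifying list for every state reachable from a state that is covered by the past or identified by a leaf.

If $X$ covers every state by the past, then, taking $E_0=\emptyset$ and postponing Grow, $N$ can be replaced by $(A+1)(|X|+1)n$.

*Proof.* We work on the event of Lemma 1. Lemma 2 gives the number of episodes. There are at most $n$ rows, and the update is a $\gamma$-contraction in the maximum norm.

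Now assume a cover, and choose for each $h\in\hat H$ a state $s_h$ that it identifies. By Theorem 1, the function $(h,u)\mapsto Q^*(s_h,u)$ is a fixed point of the update. Its norm is at most $r_{max}/(1-\gamma)$, which proves statement 1.

When the loop ends, all leaves are pure and hence identifying. By Theorem 1 and induction, the list held by the agent identifies the current state at all later times, whichever actions are taken. This proves statement 2. The same induction, started also from the lists with words in $X$, proves statement 3.

Finally, let all states be covered by the past, and run the loop without Grow. Every class has a pure list in $K$, so Extend never applies. At most $(A+1)(|X|+1)n$ queries are made. By Theorem 1, $\hat H$ with its links and signals is then a copy of the POMDP up to equivalence. This copy answers all queries needed for Grow without further episodes. ∎

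Episodes have length $O(a+n(b+n))$, and the main loop runs in time polynomial in the size of the sample. Nothing in the main loop depends on $\gamma$ or on a target accuracy. The choices $X=U^{\le a}$ and $E_0=U^b$ give the bounds of the introduction, since $|U^{\le a}|\le2A^a$.

No cover has to be known in advance. Run the algorithm with $a=b=k$ and confidence parameter $\delta2^{-k}$ for $k=1,2,\dots$ In *every* deterministic POMDP, with probability at least $1-\delta$, statements 1 to 3 hold for all runs with $k\ge\min(l_{su},n-1)$.

## 4 Lower Bounds

We now show that no learner can do substantially better, even on an easier task. The learner is given a list of length one that identifies a state $s^*$. It must decide, with probability at least $2/3$, whether $V^*(s^*)=0$ or $V^*(s^*)\ge\gamma^n$.

**Theorem 3.** *Necessary Number of Episodes*
Let $a\ge1$ and $\mu\le1/n$. There is an absolute constant $c>0$ such that, on deterministic POMDPs with at most $n$ states, every such learner has a worst case expected number of episodes of at least

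1. $c\,A(A^a+n)(A^b+n)/\mu$ over $(a,b)$-covered POMDPs, if $b\ge2$ and $n\ge8\max(a,b)+7$;
2. $c\,nA^{a+1}/\mu$ over POMDPs with $l_{su}\le a$, if $n\ge8a+7$.

This holds even for a fixed and known start distribution.

*Proof.* Let $U=\{0,\dots,A-1\}$ and $m=\lfloor(n-7)/8\rfloor$, so that $m\ge n/22$.

*States and signals.* There is an absorbing goal state with its own observation and reward 0. Every other state consists of a position and a bit, and the bit never changes. Each of these states has start probability $\mu$, and the goal receives the rest.

A step displays the label of the position it leaves. Labels are distinct unless stated otherwise. Some positions are *entries*. They also display the bit, and action 0 stays at the entry. Some transitions are *final*. They lead to the goal and display this fact. A final transition pays the bit, unless it is *marked*, in which case it pays one minus the bit. All other rewards are 0.

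The positions form a front part and a back part. The front part begins at an entry $z$. One secret transition leaves it for a position $t$ of the back part. All its other transitions into the back part lead to a position $d$.

- *Front lock.* For $1\le i\le a$, positions $p_i$ and $q_i$ share a label. Put $p_0=z$, $p_{a+1}=t$, $q_{a+1}=d$. The secret is a word $v_0\dots v_a$ with $v_0\ne0$. Action $v_i$ leads from $p_i$ to $p_{i+1}$. All other transitions from $p_i$ and $q_i$, apart from the loop at $z$, lead to $q_{i+1}$. If $A=2$, we omit $q_1$. There are $(A-1)A^a$ secrets.
- *Front chain.* Nonzero actions lead from $z$ to $c_1$, and action 0 leads from $c_i$ to $c_{i+1}$ for $i<2m$. Nonzero actions at even $i$, and all actions at $c_{2m}$, are final. Nonzero actions at odd $i$ lead to $d$, except for one secret pair $(i,u)$ that leads to $t$. There are $(A-1)m$ secrets.
- *Back lock.* For $1\le i\le b$, positions $p'_i$ and $q'_i$ share a label, with $t=p'_1$ and $d=q'_1$. The secret is a word $v'_1\dots v'_b$. For $i<b$, action $v'_i$ leads from $p'_i$ to $p'_{i+1}$, and all other transitions from $p'_i$ and $q'_i$ lead to $q'_{i+1}$. All transitions from $p'_b$ and $q'_b$ are final, and only $(p'_b,v'_b)$ is marked. There are $A^b$ secrets.
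- *Back counter.* Positions $t_0=d,t_1,\dots,t_m$ share a label. Action 0 leads from $t_j$ to $t_{\max(j-1,0)}$. Nonzero actions are final, and they are marked exactly at $t_1$. Each $t_j$ has its own entry, whose nonzero actions lead to $t_j$. The secret is the index $j\ge1$ with $t=t_j$. There are $m$ secrets.

For statement 1, take the front part and the back part with more secrets. For statement 2, take the front lock and the back counter. There are at most $4m+3$ positions, hence at most $8m+7\le n$ states. The set $\Theta$ of pairs of secrets has size at least $A(A^a+m)(A^b+m)/8$ in the first case, and at least $mA^{a+1}/2$ in the second.

*Coverage.* The goal and all states of entries or of the counter are identified by lists of length one. States of the front lock are identified by lists of length at most $a$ that start at $z$. In these cases the actions and observations determine a single state, so $l_{su}\le a$ in statement 2.

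A state of the chain shows its position at once and can be made to show its bit within two steps. It is thus covered by the future. A state of the back lock takes a final transition within $b$ steps on every word. Any state that agrees with it on $U^b$ reaches the goal at the same times, and so is equivalent to it.

*Values.* Let $M_\theta$ be the POMDP with secrets $\theta$. Obtain $M_0$ from any one of them by redirecting the secret transition to $d$. Let $s^*=(z,0)$, which is identified by its loop. In $M_0$, no marked transition is reachable from $z$, so $V^*(s^*)=0$. In $M_\theta$, one is reachable within $n$ steps, so $V^*(s^*)\ge\gamma^n$.

*Information.* Suppose an episode does not start at an entry. Its observations then depend only on the first label and the actions, in the same way in all models. Unless it starts at the goal, the bit is uniform and independent of the positions visited, so a final reward is a fair coin. Such episodes have the same law in all models. The same is true of episodes starting at an entry of the counter.

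An episode starting at $z$ gives the same signals in $M_0$ and $M_\theta$ unless its actions would take the marked transition of $M_\theta$. In that case we say it *tries* $\theta$. By construction, an episode tries at most one $\theta$.

Let $J$ be the expected number of episodes in $M_0$. The expected number that start at $z$ is $2\mu J$. Hence some $\theta$ is tried with probability at most $2\mu J/|\Theta|$ in $M_0$. Transcripts in which $\theta$ is not tried are equally likely in $M_0$ and $M_\theta$, so this probability bounds the total variation distance between the two transcript laws. A correct learner needs distance at least $1/3$. Therefore $J\ge|\Theta|/(6\mu)$. ∎

The combination of chain and counter shows what is gained by using both past and future. It is $(1,2)$-covered, so Theorem 2 learns it from polynomially many episodes. Yet $l_{su}\ge2m$, since a list identifying the bit at $c_{2m}$ must reach back to $z$. Also, separating $(t_m,0)$ from $(t_0,0)$ takes $m$ steps. With $a=0$ or $b=0$, the bound would be exponential in $n$.

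## 5 Scaling to Stochastic POMDPs

Let the signals now come from a finite set $Y$. Let $P_{uy}(s,s')$ be the probability of signal $y$ and next state $s'$ when $u$ is taken in $s$. For any $h\in(U\times Y)^*$, let $P_h$ be the corresponding product of matrices. Episodes start independently from a fixed unknown distribution $\nu$, a row vector that may have zero entries. Let $G_k$ be the set of all lists of length at most $k$, and let $\mathbf 1$ be the column of ones.

**Definition 4.** *Stochastic Covers*
Let $C\ge1$. A state is *covered by the past* if its unit row vector is a linear combination of the rows $\nu P_g$, $g\in G_a$. It is *covered by the future* if its unit column vector is a linear combination of the columns $P_g\mathbf 1$, $g\in G_b$. In both cases the absolute values of the coefficients must sum to at most $C$. The POMDP is *$(a,b,C)$-covered* if each state is covered in at least one way.

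For example, $s$ is covered by the past if some list in $G_a$ surely ends in $s$ and has probability at least $1/C$ when its word is played. It is covered by the future if some list in $G_b$ has probability at least $1/C$ from $s$ and probability 0 from all other states.

**Theorem 4.** *Learning in Stochastic POMDPs*
Let the POMDP be $(a,b,C)$-covered, with $n,a,b,C$ known. Let the horizon $T$ be a power of two, and let the return $R(h)\in[0,T]$ be a known function of the first $T$ steps. Put $\kappa=2C(n+1)^3$ and $q=n+2(A|Y|)^{\max(a,b)}$. For $\varepsilon,\delta\in(0,1)$,

$$O\Big(Aq^2T^4\,\kappa^{2\log_2T}\,\varepsilon^{-2}\big(|Y|+\ln(AqT/\delta)\big)\Big)$$

episodes of length at most $T+a+b$ suffice to learn a Q-function on history lists whose greedy policy, with probability at least $1-\delta$, is $\varepsilon$-optimal among all history dependent policies.

Other horizons can be rounded up. The proof estimates the probabilities of lists of length $2t$ from those of length $t$. We first fix notation.

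A *probe* $c$ of depth $t$ is a deterministic policy $\pi$ for $t$ steps together with a payoff $\phi(h)\in[-1,1]$ for each list $h$ of length $t$ compatible with $\pi$. We write $h\in\pi$ for these lists and put $P_c=\sum_{h\in\pi}\phi(h)P_h$. Each row of $P_c$ has absolute sum at most 1. A single list is a probe, with payoff 1 on itself and 0 elsewhere. Running two probes in succession and multiplying their payoffs gives a probe $cc'$ with $P_{cc'}=P_cP_{c'}$.

A function $F$ on lists of length $t$ extends linearly to probes of depth $t$. We use the norm

$$\|F\|=\max_c|F(c)|=\max_\pi\sum_{h\in\pi}|F(h)|.$$

Summing first over $h'$ shows that

$$\|\,hh'\mapsto F(h)F'(h')\,\|\le\|F\|\,\|F'\|.\tag{2}$$

For probes $x,z$, let $F_{x,z}(h)=\nu P_xP_hP_z\mathbf 1$. For sets $X,Z$ of at most $q$ probes each, an *$\eta$-table of length $t$ for $(X,Z)$* consists of functions $\hat F_{x,z}$ on lists of length $t$ with $\|\hat F_{x,z}-F_{x,z}\|\le\eta$ for all $x\in X$, $z\in Z$.

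**Lemma 3.** *Doubling the Length*
A $\kappa\eta$-table of length $2t$ for $(X,Z)$ can be computed from four adaptively chosen $\eta$-tables of length $t$.

*Proof.* Take a table for $(X,G_b)$. The true vectors $(F_{x,g}(h))_{g\in G_b}$, over all $x$ and $h$, span a space of dimension at most $n$. We can therefore choose functions $\tilde F_{x,g}$ within distance $\eta$ of the table such that the vectors $v_x(h)=(\tilde F_{x,g}(h))_g$ also span a space of dimension at most $n$. Any such choice has $\|\tilde F_{x,g}-F_{x,g}\|\le2\eta$.

The vectors $v_x(c)$, over $x\in X$ and probes $c$ of depth $t$, form a compact set. Choose from it a basis $v_{x_i}(c_i)$ of its span with maximal volume, and write $v_x(h)=\sum_i\alpha_{x,i}(h)\,v_{x_i}(c_i)$. By linearity and Cramer's rule, $|\alpha_{x,i}(c)|\le1$ for every probe $c$. That is, $\|\alpha_{x,i}\|\le1$. Put $x'_i=x_ic_i$, fix $x\in X$, and define the row vector

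$$\rho(h)=\nu P_xP_h-\sum_i\alpha_{x,i}(h)\,\nu P_{x'_i}.$$

Every coordinate satisfies $\|\rho_s\|\le n+1$. For $g\in G_b$,

$$\rho(h)P_g\mathbf 1=(F_{x,g}-\tilde F_{x,g})(h)-\sum_i\alpha_{x,i}(h)\,(F_{x_i,g}-\tilde F_{x_i,g})(c_i),$$

and this function has norm at most $2(n+1)\eta$. Hence $\|\rho_s\|\le2C(n+1)\eta$ whenever $s$ is covered by the future.

Next take a table for $(G_a,Z)$, and apply the same construction to the vectors $(F_{g,z}(h'))_{g\in G_a}$. It gives at most $n$ probes $z'_j=d_jz_j$, with $z_j\in Z$ and $d_j$ of depth $t$, and coefficients with $\|\beta_{z,j}\|\le1$. Fix $z\in Z$ and define the column vector

$$\sigma(h')=P_{h'}P_z\mathbf 1-\sum_j\beta_{z,j}(h')\,P_{z'_j}\mathbf 1.$$

As before, $\|\sigma_s\|\le n+1$ for all $s$, and $\|\nu P_g\sigma\|\le2(n+1)\eta$ for $g\in G_a$. Hence $\|\sigma_s\|\le2C(n+1)\eta$ whenever $s$ is covered by the past.

For each state, one of $\rho_s$ and $\sigma_s$ is thus small. By (2), the function $\rho(h)\sigma(h')=\sum_s\rho_s(h)\sigma_s(h')$ has norm at most $2Cn(n+1)^2\eta$. Expanding this product gives

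$$
\begin{aligned}
F_{x,z}(hh')={}&\sum_i\alpha_{x,i}(h)F_{x'_i,z}(h')+\sum_jF_{x,z'_j}(h)\beta_{z,j}(h')\\
&-\sum_{i,j}\alpha_{x,i}(h)\beta_{z,j}(h')F_{x'_i,z_j}(d_j)+\rho(h)\sigma(h').
\end{aligned}
$$

Take tables for $(\{x'_i\},Z)$ and $(X,\{z'_j\})$, substitute them into the three sums, and drop the last term. By (2), the total error is at most $(2n+n^2)\eta+2Cn(n+1)^2\eta\le\kappa\eta$. ∎

*Proof of Theorem 4.* Let $\eta=\varepsilon/(2T\kappa^{\log_2T})$. Apply Lemma 3 recursively to obtain a table of length $T$ for $X=Z=\{\lambda\}$. This requires $T^2$ tables of length one.

For each of these, and for each $x,z,u$, run $x$, then $u$, then $z$ in

$$J=\big\lceil2\eta^{-2}\ln(2^{|Y|}Aq^2T^2/\delta)\big\rceil$$

fresh episodes. Estimate $F_{x,z}(uy)$ by averaging the product of the two payoffs and the indicator that $u$ gave the signal $y$. The norm of the error is a maximum over $A$ actions and $2^{|Y|}$ sign patterns. Each term is the deviation of an average of $J$ independent variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\eta$ with probability at most $e^{-J\eta^2/2}$, conditionally on all earlier episodes. A union bound shows that all tables of length one are $\eta$-tables with probability at least $1-\delta$.

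At most $T^2q^2AJ$ episodes are used. When the recursion passes from length $2t$ to $t$, it either replaces one set of probes by $G_a$ or $G_b$, or lengthens the probes on one side by $t$. Episodes therefore have length at most $T+a+b$.

The final estimate satisfies $\|\hat F-F_{\lambda,\lambda}\|\le\varepsilon/(2T)$. So for each deterministic policy $\pi$, the sum $\sum_{h\in\pi}\hat F(h)R(h)$ is within $\varepsilon/2$ of the value of $\pi$. Put $W(h)=\hat F(h)R(h)$ for $|h|=T$. For shorter lists put

$$\hat Q(h,u)=\sum_yW(huy),\qquad W(h)=\max_u\hat Q(h,u).$$

This estimates the Q-value weighted by the probability of $h$. The greedy policy maximizes the above sum. Since some deterministic policy is optimal, the greedy policy is $\varepsilon$-optimal. ∎

## 6 Discussion

Timmer and Riedmiller close with two questions, which we can now address.

1. *Learning complete history spaces.* If $l_{su}\le a$ and no two states are equivalent, Theorem 2 produces an exact copy of the POMDP. From it, one can decide which lists of any length are identifying, and compute a $k$-complete space for every $k$, without further episodes. The detection criterion of [1, Theorem 1] instead assumes a given space with $k\ge|h|+l_{su}$.
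2. *Stochastic systems.* Theorem 4 shows that short identifying lists suffice for learning, and that they are needed only for the states which short futures fail to reveal.

Some limits remain. Theorem 2 needs exploring starts and chooses its own experiments. Its exploration tree is short, but it does not maximize the rewards collected before the state is identified. Theorem 4 bounds episodes only and makes no claim about running time. We do not know whether its factor $\kappa^{2\log_2T}$ can be made polynomial.

## 7 Related Work

The closest work is [1], from which we take identifying lists and the division into exploration and greedy control. Rejecting a list because its future is not unique goes back to the looping suffix trees of Holmes and Isbell [3]. Links between lists are suggested in [1], but are left out because loops might be detected wrongly. Theorem 1 gives a condition under which this cannot happen.

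Our three rules have classical origins. Partition refinement, homing experiments and combination locks are due to Moore [2]. Split and Extend correspond to consistency and closedness in Angluin's algorithm [4]. Rivest and Schapire [5] combine that algorithm with homing sequences. For general automata, both methods need a teacher who supplies counterexamples.

Without a teacher, Angluin [6] learns an automaton from a fixed start state when access words for all live states are given. Trakhtenbrot and Barzdin [7] need both short access words and short separating words for all states. Vaandrager and Melse [8] prove completeness of test suites when all states lie within a few steps of a given set of access words. In our setting the start state is hidden, and each state has to meet only one of two conditions.

Finite memory Q-learning is analyzed by Kara and Yüksel [9], whose limit is near optimal under filter stability. Eberhard, Vernade and Muehlebach [10] prove convergence to an optimal reactive policy under a robustness condition. Theorem 2 gives exact values, and it applies when the state must be remembered forever.

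Polynomial sample bounds are known for POMDPs in which $k$-step futures distinguish all mixtures of states [11], and for those in which every $k$-step history determines the state [12]. A common framework is given in [13]. These results need no exploring starts, and on their classes they are stronger than Theorem 4. A time-homogeneous $b$-step $\alpha$-weakly revealing POMDP in the sense of [11] has all states covered by the future, with $C=(A|Y|)^{b/2}/\alpha$, as the rows of the pseudo-inverse of its $b$-step emission matrix show.

Definition 4 is strictly weaker than that condition. The chain and counter of Section 4 are $(1,2,1/\mu)$-covered, but they satisfy neither of the two conditions above for any $k$. With a uniform bit, $t_0$ and $t_1$ have the same futures, and repeating action 0 at $t_0$ never determines the bit. Conditions on both past and future appear in off-policy evaluation [14], where both are imposed on the whole state space.

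The bases in Lemma 3 are the barycentric spanners of Awerbuch and Kleinberg [15]. Bases of histories are used to learn hidden Markov models in [16], with a conditional sampling oracle that we do not have. Bounding the error of maximum volume interpolation along a balanced tree follows Savostyanov [17]. The additional step here is that a cover makes the product of the two residuals small, although neither residual need be small.

## 8 Conclusion

We strengthened the convergence theorem for safe Q-learning to exact optimality after finitely many episodes, on a learned history space with at most $n$ lists. Each state may be identified through its past or through its future. For deterministic POMDPs with exploring starts, this determines the worst case number of episodes up to a logarithmic factor. For stochastic POMDPs, the analogous condition gives near optimal history dependent policies from quasi-polynomially many episodes.

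## References

1. Timmer, S., Riedmiller, M.: Safe Q-learning on complete history spaces. In: European Conference on Machine Learning (2007)
2. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
3. Holmes, M.P., Isbell, C.L.: Looping suffix tree-based inference of partially observable hidden state. In: ICML, pp. 409–416 (2006)
4. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75, 87–106 (1987)
5. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. In: STOC, pp. 411–420 (1989)
6. Angluin, D.: A note on the number of queries needed to identify regular languages. Information and Control 51, 76–87 (1981)
7. Trakhtenbrot, B.A., Barzdin, Ya.M.: Finite Automata: Behavior and Synthesis. North-Holland (1973)
8. Vaandrager, F., Melse, I.: New fault domains for conformance testing of finite state machines. In: CONCUR (2025). arXiv:2410.19405
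9. Kara, A.D., Yüksel, S.: Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability. Mathematics of Operations Research 48 (2023)
10. Eberhard, O., Vernade, C., Muehlebach, M.: Commit to the bit: Reactive reinforcement learning done right. arXiv:2605.28276 (2026)
11. Liu, Q., Chung, A., Szepesvári, C., Jin, C.: When is partially observable reinforcement learning not scary? In: COLT (2022). arXiv:2204.08967
12. Efroni, Y., Jin, C., Krishnamurthy, A., Miryoosefi, S.: Provable reinforcement learning with a short-term memory. In: ICML (2022)
13. Liu, Q., Netrapalli, P., Szepesvári, C., Jin, C.: Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. In: STOC (2023). arXiv:2209.14997
14. Zhang, Y., Jiang, N.: Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. In: ICLR (2025). arXiv:2503.01134
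15. Awerbuch, B., Kleinberg, R.: Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In: STOC (2004)
16. Kakade, S.M., Krishnamurthy, A., Mahajan, G., Zhang, C.: Learning hidden Markov models using conditional samples. In: COLT (2023). arXiv:2302.14753
17. Savostyanov, D.V.: Quasioptimality of maximum-volume cross interpolation of tensors. Linear Algebra and its Applications 458, 217–244 (2014)
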